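# Easy primal separation for a hard class of travelling salesman facets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In primal separation, one seeks an inequality that is violated by a given point and tight at a given integer solution. Letchford and Lodi showed that, for several classes of inequalities, this extra condition speeds up separation by a polynomial factor.

We show that it can make the difference between a polynomial and an $\mathcal{NP}$-hard problem. The example is a classical family of facets of the symmetric travelling salesman polytope, the *simple crown* inequalities. Exponentially many of them are tight at each tour, yet primal separation takes $O(n^3)$ time for $n$ cities. Standard separation is strongly $\mathcal{NP}$-complete, even for points satisfying all degree, subtour elimination and comb constraints. We also prove an unconditional version of this gap, in terms of extended formulations.

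**Key words:** Integer programming, primal separation, travelling salesman problem, crown inequalities, extended formulations.

## 1 Introduction

Optimization over a rational polyhedron is polynomially equivalent to separation from it (Grötschel et al. 1988). When the integer hull $P_I$ belongs to an $\mathcal{NP}$-hard problem, one settles for a class $\mathcal F$ of valid inequalities. A cutting plane algorithm then has to solve one of two problems, according to whether it is of dual or primal type.

> **Standard separation for $\mathcal F$:** *Given a point $x^*$, find a member of $\mathcal F$ that it violates, or report that there is none.*

> **Primal separation for $\mathcal F$:** *Given also an integer point $\bar x\in P_I$, do the same for the members of $\mathcal F$ that are tight at $\bar x$.*

The second problem reduces to the first (Padberg and Grötschel 1985). Letchford and Lodi (2003) examined, class by class, whether it is any easier, and found two kinds of behaviour. For Chvátal-Gomory cuts, clique inequalities and cover inequalities, both problems are $\mathcal{NP}$-hard. For odd cycle, subtour elimination and 2-matching inequalities, both are polynomial, and they gave primal algorithms that were faster than the standard ones. The algorithms of Eisenbrand et al. (2003) and of Brandl and Schulz (2023) also concern classes for which both problems are polynomial.

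In none of these cases does tightness turn a hard problem into an easy one. Eisenbrand et al. (2003) proved that it cannot do so when $\mathcal F$ consists of all valid inequalities for a 0-1 polytope.

If the class may be chosen at will, a gap is easy to manufacture. Finding a violated circuit inequality $x(C)\le |C|-1$ in a binary matroid is $\mathcal{NP}$-hard by Vardy (1997), whereas only the fundamental circuits are tight at a basis. But there the tight members can simply be listed, and the polytope itself is tractable. The question of interest is whether a gap occurs for a known family of facets of a hard problem.

We show that it does for the symmetric travelling salesman problem (STSP), which Letchford and Lodi singled out as a candidate for primal methods. The family is that of the *crown* inequalities of Naddef and Rinaldi (1992). A crown is defined by a partition of the vertices, and is *simple* if all parts are singletons. Our results are the following.

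- Primal separation of simple crowns takes $O(n^3)$ time. It remains polynomial if a fixed number of parts may have more than one vertex.
- Standard separation is strongly $\mathcal{NP}$-hard for every class of crowns that includes the simple ones. This holds even for points satisfying all degree, subtour elimination and comb constraints.
- Add the simple crowns to the subtour relaxation. The cone of the resulting polytope at any tour has an extended formulation of size $O(n^2)$. For infinitely many $n$, the polytope itself needs size $2^{\Omega(\sqrt n)}$.

Section 2 defines the crowns and describes those that are tight at a tour. Section 3 proves the three results, and Sect. 4 concludes. Running times count arithmetic operations.

Two related results on standard separation should be mentioned. Carr (1996) gave a polynomial method for the node liftings of any one fixed STSP inequality, which covers crowns with a fixed number of parts. Finet and Drouin-Touchette (2026) recently proved that comb separation is $\mathcal{NP}$-hard. We use neither result. As far as we know, the complexity of crown separation was open, and no class of STSP facets was known to be easy in the primal sense but hard in the standard sense.

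## 2 Crown inequalities

Let $(V,E)$ be the complete graph on $n$ vertices, and let $\delta(S)$ be the set of edges leaving $S\subset V$. Every tour satisfies the *degree equations* $x(\delta(v))=2$, the *subtour elimination constraints* (SECs) $x(\delta(S))\ge2$ for $\emptyset\ne S\ne V$, and the *comb inequalities*

$$x(\delta(H))+\sum_{j=1}^s x(\delta(T_j))\ge 3s+1. \tag{1}$$

Here $s\ge3$ is odd, and the $T_j$ are disjoint sets, each meeting both $H$ and $V\setminus H$.

Let $N\ge4$ be even. Call the elements of $\mathbb Z_{2N}$ *labels*, and let $d(i,j)\in\{0,\dots,N\}$ be their cyclic distance. A *labelling* is a surjection $p:V\to\mathbb Z_{2N}$, and its *parts* are the sets $p^{-1}(i)$. For $e=\{u,v\}$, write $d_e=d_{uv}=d(p(u),p(v))$. The *crown inequality* of $p$ is

$$\sum_{e\in E}c_ex_e\ \ge\ 3N^2-6N-2,\qquad
c_e=\begin{cases}0&\text{if } d_e=0,\\ 2N-6+d_e&\text{if } 0<d_e<N,\\ N-2&\text{if } d_e=N.\end{cases} \tag{2}$$

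Its *slack* is the left side minus the right side. Negating $p$, or adding a constant to it, leaves the inequality unchanged.

Let $\mathcal C_r$ be the class of crowns, for all $N$, in which at most $r$ parts have more than one vertex. The simple crowns form $\mathcal C_0$ and have $n=2N$. The class $\mathcal C_1$ is non-empty for every $n\ge8$. Naddef and Rinaldi (1992) proved that simple crowns define facets. The other crowns are their zero node liftings.

Given a closed walk, list the labels of its vertices cyclically and merge equal neighbours. We call the result its *label sequence*. The differences of consecutive terms, represented in $\{-N+1,\dots,N\}$, are its *steps*. A step equal to $N$ is a *diameter*, and any other step is *ordinary*. A permutation $(q_1,\dots,q_N)$ of $0,\dots,N-1$ is *pyramidal* if each set $\{j:q_j<h\}$, $1\le h<N$, is an interval in the cyclic order $1,\dots,N$.

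The validity of (2) is due to Naddef and Rinaldi. We reprove it because we need a complete list of the equality cases.

**Lemma 1.** *The vector of edge multiplicities of any closed walk that meets every part satisfies (2). If equality holds, then one of the following is true.*

*(i) Diameters and ordinary steps alternate. If the label sequence is read from the start of any diameter, and a suitable constant is added to $p$, then terms $2j-1$ and $2j$ are $q_j+(j-1)N$ and $q_j+jN$ for $j=1,\dots,N$, where $q$ is pyramidal.*

*(ii) Up to starting point, direction and negation of $p$, the steps are $1,N,-1,2$, followed by $N-2$ copies of $N,1$.*

*(iii) Up to the same symmetries, the steps are $N$, followed by $N$ copies of $N,1$.*

*(iv) $N=4$ and the sequence has eight terms.*

*The sequence has $2N+1$ terms in case (iii) and $2N$ otherwise. Conversely, every sequence described in (i)–(iii) contains all labels and gives equality.*

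*Proof.* Call $\{i,i+N\}$ a *pair* of labels. The ordinary steps cut the sequence into *visits* to pairs. Every pair is visited, so there are $N+\beta$ ordinary steps, with $\beta\ge0$. At least $N-\beta$ pairs are visited exactly once, and each such visit contains a diameter. Hence there are $N-\beta+\alpha$ diameters, with $\alpha\ge0$, and $2N+\alpha$ steps in all.

Write the total absolute value of the ordinary steps as $\Lambda=N+\beta+\lambda$, where $\lambda\ge0$. Substitution in (2) shows that the slack is

$$(N-2)(\alpha-1)+(N-3)\beta+\lambda. \tag{3}$$

The steps sum to $0$ modulo $2N$. Since $N$ is even, $\Lambda$ is even.

*Case $\alpha\ge1$.* Then (3) is non-negative, and it vanishes only if $\alpha=1$ and $\beta=\lambda=0$. In that event all ordinary steps are $\pm1$. They have the same sign, since no pair is visited twice. One visit contains two diameters, and we obtain (iii).

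*Case $\alpha=0$, $\beta\ge2$.* Then (3) is at least $N-4\ge0$, and equality gives (iv).

*Case $\alpha=0$, $\beta=1$.* Then (3) equals $\lambda-1$. This is non-negative, because $\Lambda$ is even and so $\lambda$ is odd.

Suppose that $\lambda=1$. There are $N-1$ diameters, so the ordinary steps sum to $N$ modulo $2N$. As $\Lambda=N+2$, their sum is $\pm N$, and we may assume it is $N$. Thus one ordinary step is $-1$, one is $2$, and the rest are $1$.

Starting just after the step $-1$, the partial sums of the ordinary steps run through $0,1,\dots,N+1$ with one value skipped. Every residue modulo $N$ must occur, so the skipped value is $1$ or $N$. Reversal and negation interchange these two possibilities, so assume it is $1$. The pair with residue $0$ is then visited twice, without a diameter, and we obtain (ii).

*Case $\alpha=\beta=0$.* Diameters and ordinary steps alternate, and (3) equals $\Lambda-(2N-2)$. Let the integer $q_1$ represent the label at the start of a diameter, and let $q_{j+1}$ be $q_j$ plus the $j$th ordinary step. The terms of the sequence then have the form given in (i), and $q_1,\dots,q_N$ are distinct modulo $N$.

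Since $2N$ divides $N^2$, we have $q_{N+1}\equiv q_1 \pmod{2N}$. If $q_{N+1}\ne q_1$, then $\Lambda\ge2N$. Otherwise
$$\Lambda\ge2(\max_j q_j-\min_j q_j)\ge2N-2.$$
Equality holds precisely when the $q_j$ are $N$ consecutive integers and each level between them is crossed exactly twice. After subtracting $\min_j q_j$, this says that $q$ is pyramidal.

For the converse, every pair contains a diameter of the sequence, except for one pair in (ii), whose two labels are the first and fourth terms. Equality follows from (3). □

## 3 Separation of crown inequalities

### 3.1 Primal separation

A tour almost determines the diameters of a tight simple crown. What remains is the choice of a pyramidal permutation. We make this choice by dynamic programming, using the familiar expression of a linear arrangement cost as a sum of cuts. Let $E^*$ be the support of $x^*$.

**Theorem 1.** *Let $n\ge8$ be divisible by 4. Given a tour $\bar x$ and any $x^*\in\mathbb Q^E$, one can find, among the simple crowns tight at $\bar x$, one of minimum slack at $x^*$ in $O(n^2+n|E^*|)$ time.*

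*Proof.* If $n=8$, try all labellings. Otherwise $n=2N\ge12$, and only cases (i) and (ii) of Lemma 1 arise. Case (ii) gives at most $2n$ inequalities, one for each starting point and direction. Each is evaluated in $O(n+|E^*|)$ time.

In case (i), the diameters form one of the two perfect matchings contained in the tour. We treat each matching in turn. Number the vertices $v_1,\dots,v_{2N}$ along the tour so that the matching consists of the sets $U_j=\{v_{2j-1},v_{2j}\}$. Give $v_{2j-1}$ the *side* $(j-1)\bmod 2$, and give $v_{2j}$ the side $j\bmod 2$. A vertex of $U_j$ on side $\sigma$ then has label $q_j+\sigma N$. The sides do not depend on $q$.

For an edge $e$ between $U_i$ and $U_j$, it follows that $c_e=\kappa_e+\varepsilon_e|q_i-q_j|$, where

$$(\kappa_e,\varepsilon_e)=\begin{cases}(N-2,\ 0)&\text{if } i=j,\\ (2N-6,\ 1)&\text{if } i\ne j\text{ and the ends are on the same side},\\ (3N-6,\ -1)&\text{otherwise.}\end{cases}$$

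Put $f_x(S)=\sum_{e\in\delta(S)}\varepsilon_ex_e$, and let $S_h$ be the union of the $U_j$ with $q_j<h$. The edge $e$ lies in exactly $|q_i-q_j|$ of the cuts $\delta(S_h)$. Therefore

$$\sum_{e\in E}c_ex_e=\sum_{e\in E}\kappa_ex_e+\sum_{h=1}^{N-1}f_x(S_h). \tag{4}$$

Call a union of $h$ cyclically consecutive sets $U_j$ an *$h$-interval*. Form an acyclic digraph on the $h$-intervals, $1\le h\le N-1$, with an arc from each $h$-interval to each $(h+1)$-interval containing it. It has $O(n^2)$ nodes and arcs. Pyramidal permutations correspond bijectively to its paths $S_1,\dots,S_{N-1}$. By (4), we need a shortest such path for the node weights $f_{x^*}$, and this takes $O(n^2)$ time.

To compute the weights, fix the first set of an interval and add the others one at a time, scanning the edges of $E^*$ incident with each new set. This takes $O(n+|E^*|)$ time for each of the $N$ starting sets. □

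The digraph has $N2^{N-2}$ such paths. A simple crown comes from only $4N$ labellings, since its edges of coefficient $2N-5$ determine the cyclic order of the labels. So at least $2^{n/2-4}$ simple crowns are tight at each tour. In contrast with the SECs, the tight members cannot be listed in polynomial time.

**Corollary 1.** *For every fixed $r$, primal separation for $\mathcal C_r$ is polynomial.*

*Proof.* Consider a tight member of $\mathcal C_r$, and cut the tour into maximal paths of constant label. By Lemma 1, each part is a single path, except that in case (iii) one part consists of two. Hence at most $r+1$ paths have more than one vertex.

Enumerate the $O(n^{2r+2})$ ways of cutting the tour in this manner into at least eight paths. If the number of paths is divisible by 4, and at most $r$ of them have more than one vertex, contract the paths, add up $x^*$ on parallel edges, and apply Theorem 1. If the number is $1$ modulo 4, try the $O(n)$ placements of sequence (iii), discarding those not in $\mathcal C_r$. □

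### 3.2 Ladder points

Our hard instances are built from half-integral points supported on Möbius ladders. Let $n=2N$, with $N\ge4$ even, and number the vertices by $\mathbb Z_{2N}$ in any way. The corresponding *ladder point* has value $1/2$ on the *rim* edges $\{i,i+1\}$, value $1$ on the *rungs* $\{i,i+N\}$, and value $0$ elsewhere.

**Lemma 2.** *A ladder point satisfies the degree equations, all SECs, all comb inequalities and all crown inequalities that are not simple.*

*Proof.* The degree equations are clear. We claim that, for every vertex $u$, the point is the average of two closed walks, each of which meets every vertex other than $u$.

By symmetry, take $u=0$. The cycle
$$N,\ N+1,\ 1,\ 2,\ N+2,\ N+3,\ 3,\ 4,\ \dots,\ 2N-1,\ N-1,\ N$$
misses only $0$. Its translate by $N$ misses only $N$. Together, the two cycles use each rim edge once, and each rung other than $\{0,N\}$ twice. Adding the detour $0,N,0$ to the translate proves the claim.

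For a crown that is not simple, choose $u$ in a part with at least two vertices. Both walks meet every part, so Lemma 1 applies. For an SEC, choose $u$ in a shore with at least two vertices. Both walks then cross the cut at least twice.

For a comb, put $A_j=T_j\cap H$ and $B_j=T_j\setminus H$. These $2s$ sets cannot be singletons covering $V$, since $s$ is odd and 4 divides $n$. So we can choose $u$ such that both walks meet all of them. The usual validity argument now applies (see Cornuéjols et al. 1985). If $y$ is the vector of either walk, and $y(A_j:B_j)$ is its total on the edges between $A_j$ and $B_j$, then
$$y(\delta(T_j))+y(A_j:B_j)=\tfrac12\big(y(\delta(A_j))+y(\delta(B_j))+y(\delta(T_j))\big)\ge3.$$
Thus the left side of (1) is at least $3s$. Being even, it is at least $3s+1$. □

### 3.3 Standard separation

We shall shuffle $m$ consecutive rungs of a ladder at random, and take the expected ladder point. The length of the ladder is chosen so that, under a uniform shuffle, each ordering of these rungs gives a crown of slack zero. A small bias in the shuffle then encodes a linear arrangement problem.

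Let $m\ge7$ with $m\equiv1\pmod 6$, and put
$$N=(m^2+5)/3,\qquad n=2N,\qquad B=\{1,\dots,m\}.$$
Then $N$ is even, $N\ge m+5$, and $6N>(m+1)(m+2)$.

**Lemma 3.** *For any $m+1$ distinct labels, the sum of the pairwise distances is at least $\binom{m+2}{3}$. Equality holds if and only if the labels are consecutive.*

*Proof.* There are $N$ ways to split $\mathbb Z_{2N}$ into two arcs of $N$ labels, and exactly $d(i,j)$ of them separate $i$ from $j$. If every split divides the given set, then each separates at least $m$ pairs, and the sum is at least $Nm>\binom{m+2}3$.

Otherwise the set lies in an arc on which $d$ is distance along a line. Its $i$th and $j$th members are then at distance at least $|i-j|$. These bounds add up to $\binom{m+2}3$, and they are all attained precisely when the labels are consecutive. □

Now take weights $w_{uv}$ on the unordered pairs of $B$, and a number $t$, such that

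$$\sum_{u<v}w_{uv}=0,\qquad |w_{uv}|\le m^{-4},\qquad 0\le t\le1. \tag{5}$$

For a bijection $\pi:B\to\{1,\dots,m\}$, define
$$L_w(\pi)=\sum_{1\le u<v\le m}w_{uv}\,|\pi(u)-\pi(v)|.$$

Put $\theta=t/m$, and put $w_{0v}=-\sum_{u\in B\setminus\{v\}}w_{uv}$ for $v\in B$. On the complete graph with vertex set $B\cup\{0\}$, the weights now sum to zero at every vertex, and all have absolute value at most $m^{-3}$.

Define $z$ on the pairs of $\{0,\dots,N-1\}$ as follows, with all other values zero:

$$\begin{aligned}
&z_{uv}=2(1+w_{uv})/m &&(u,v\in B),\\
&z_{0v}=z_{v,m+1}=(1+w_{0v})/m &&(v\in B),\\
&z_{m+1,m+2}=z_{m+3,m+4}=1-\theta,\\
&z_{m+1,m+3}=z_{m+2,m+4}=\theta,\\
&z_{j,j+1}=1 &&(j=m+2\text{ or }m+4\le j\le N-2).
\end{aligned}$$

Let $V$ consist of vertices $i$ and $i'$ for $0\le i<N$. The point $x^*=x^*(w,t)$ has value $1$ on the rungs $\{i,i'\}$, value $z_{uv}/2$ on both $\{u,v\}$ and $\{u',v'\}$, and value $1/2$ on $\{N-1,0'\}$ and $\{(N-1)',0\}$. It is zero elsewhere.

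**Lemma 4.** *The point $x^*$ is a convex combination of ladder points.*

*Proof.* For an ordering $s_1,\dots,s_m$ of $B$, let $C$ be the cycle $0,s_1,\dots,s_m,0$, and let $w(C)$ be its weight. Give the ordering probability $(1+w(C))/m!$. This is a probability distribution, because $|w(C)|\le1$ and $w(C)$ has mean zero over all orderings.

Under the uniform distribution, an edge lies in $C$ with probability $2/m$. Two adjacent edges both do so with probability $2/(m(m-1))$, and two disjoint edges with twice that probability. The edges adjacent to $e$ have total weight $-2w_e$, and those disjoint from $e$ have total weight $w_e$. Their contributions cancel, so under our distribution
$$\Pr[e\in C]=2(1+w_e)/m.$$
The distribution is invariant under reversal. Hence $v$ comes first with probability $(1+w_{0v})/m$, and last with the same probability.

Now form the sequence $0,s_1,\dots,s_m,m+1,\dots,N-1$, and interchange $m+2$ and $m+3$ with probability $\theta$. Then $u$ and $v$ are consecutive with probability $z_{uv}$. This sequence, followed by its primed copy, is the rim of a ladder with rungs $\{i,i'\}$. The expected ladder point is $x^*$. □

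**Lemma 5.** *(a) For each $\pi$ there is a simple crown, independent of $w$ and $t$, whose slack at $x^*$ is $\frac2m(L_w(\pi)+t)$.*

*(b) If $L_w(\pi)+t\ge0$ for all $\pi$, then $x^*$ satisfies every simple crown.*

*Proof.* Consider a simple crown with labelling $p$, and let $M$ be the perfect matching $\{e:d_e=N\}$. Since $x^*(E)=2N$, its slack at $x^*$ is

$$(N-3)\big(N-x^*(M)\big)+X-(N-2),\qquad X=\sum_{e\notin M}(d_e-1)x^*_e. \tag{6}$$

Suppose first that $M$ is not the set of rungs. Then it contains at least two other edges, each of value at most $1/2$, so $N-x^*(M)\ge1$. Consider any of the $2m$ vertices $v,v'$ with $v\in B$. Its edges other than the rung have total value $1$, and each has value at most $2/m$. At most three of them have $d_e\in\{1,N\}$. Therefore
$$X\ge\tfrac12\cdot2m\,(1-6/m)\ge1,$$
and (6) is non-negative.

Suppose from now on that $M$ is the set of rungs. Then $p(i')=p(i)+N$, so $d_{u'v'}=d_{uv}$ and $X\ge\sum_{u<v}z_{uv}(d_{uv}-1)$. Put
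$$\Gamma=\sum_{0\le u<v\le m+1}z_{uv}d_{uv},\qquad \Gamma_0=\frac2m\binom{m+2}3=N+m-1.$$

The pairs within $\{0,\dots,m+1\}$ have total $z$-value $m+1$, so they contribute $\Gamma-(m+1)$ to $X$. Each of the triangles $\{m+1,m+2,m+3\}$ and $\{m+2,m+3,m+4\}$ has an edge with $d_e\ge2$. As $\theta\le1/2$, the vector $z$ dominates $\theta$ times the sum of their incidence vectors. So their edges contribute at least $2\theta$. Consequently,

$$\text{slack}\ \ge\ \Gamma-\Gamma_0+2\theta. \tag{7}$$

Let $D(S)$ be the sum of $d_{uv}$ over the pairs in $S$. If $w$ were zero, $\Gamma$ would equal
$$\Gamma_1=\big(D(B\cup\{0\})+D(B\cup\{m+1\})\big)/m.$$
In general, $\Gamma\ge(1-m^{-3})\Gamma_1$.

If either $B\cup\{0\}$ or $B\cup\{m+1\}$ does not have consecutive labels, Lemma 3 gives $\Gamma_1\ge\Gamma_0+1/m$. Since $m\Gamma_0+1\le m^3$, it follows that $\Gamma\ge\Gamma_0$. The slack is then non-negative by (7).

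Otherwise, $B$ occupies $m$ consecutive labels, with $0$ next to one end and $m+1$ next to the other. Then $\pi(v)=d_{0v}$ is a bijection onto $\{1,\dots,m\}$, and
$$d_{uv}=|\pi(u)-\pi(v)|,\qquad d_{0v}+d_{v,m+1}=m+1\qquad(u,v\in B).$$
Since $\sum_vw_{0v}=0$, we get $\Gamma=\Gamma_0+\frac2mL_w(\pi)$. The right side of (7) is therefore $\frac2m(L_w(\pi)+t)$. This proves (b).

For (a), set $p(v)=\pi(v)$ for $v\in B$, $p(i)=i$ for the other unprimed vertices, and $p(i')=p(i)+N$. This labelling falls under the last case, and (7) holds with equality. □

We use the following problem, which is $\mathcal{NP}$-complete (Garey et al. 1976).

> **LINEAR ARRANGEMENT:** *Given a graph $(B,A)$ and a positive integer $K$, is there a bijection $\pi:B\to\{1,\dots,|B|\}$ whose cost $\sum_{\{u,v\}\in A}|\pi(u)-\pi(v)|$ is at most $K$?*

**Theorem 2.** *Let $\mathcal F$ be any class of crown inequalities that contains all simple crowns. Deciding whether a point $x^*\ge0$ violates a member of $\mathcal F$ is strongly $\mathcal{NP}$-hard under Karp reductions, even when $x^*$ satisfies the degree equations, all SECs and all comb inequalities.*

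*Proof.* Take an instance of LINEAR ARRANGEMENT. Isolated vertices do not affect the optimum, so we may assume that $m=|B|\ge7$ and $m\equiv1\pmod6$.

The mean cost of an arrangement is $\mu=|A|(m+1)/3$. If $\mu<K+1$, the answer is yes, so assume that $\mu\ge K+1$. Let $a_{uv}$ be $1$ for $\{u,v\}\in A$ and $0$ otherwise, and set
$$w_{uv}=m^{-4}\Big(a_{uv}-|A|\big/\tbinom m2\Big),\qquad t=m^{-4}(\mu-K-1).$$
These values satisfy (5). The distances between all pairs in an arrangement sum to $\binom{m+1}3$, so
$$L_w(\pi)+t=m^{-4}\big(\mathrm{cost}(\pi)-K-1\big).$$

By Lemma 5, $x^*(w,t)$ violates a simple crown if and only if some arrangement costs at most $K$. By Lemmas 2 and 4, it satisfies all other crowns and all the constraints named in the theorem. Its coordinates are computable in polynomial time, and they have a common denominator bounded by a polynomial in $m$. □

**Corollary 2.** *For every fixed $r\ge0$, primal separation for $\mathcal C_r$ is polynomial, whereas the decision version of standard separation is strongly $\mathcal{NP}$-complete. Unless $\mathcal P=\mathcal{NP}$, there is not even a polynomial Turing reduction from the standard problem to the primal one.*

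*Proof.* A labelling certifies a violation. The rest follows from Corollary 1 and Theorem 2. □

### 3.4 Extended formulations

For $n\ge8$ divisible by 4, let $R_n$ be the polytope defined by the degree equations, non-negativity, the SECs and the simple crowns. For a tour $\bar x$, let $R_n(\bar x)$ be the cone with apex $\bar x$ obtained by dropping the inequalities that are not tight at $\bar x$.

An *extended formulation* of a polyhedron is a linear system whose solution set projects onto it. Its *size* is its number of inequalities. We need two known facts.

- If a polytope has an extended formulation of size $s$, then any matrix of slacks of valid inequalities at points of the polytope has non-negative rank at most $s+1$ (Yannakakis 1991).
- The facet-vertex slack matrix of the cut polytope of $K_\ell$ has non-negative rank $2^{\Omega(\ell)}$ (Fiorini et al. 2015).

**Theorem 3.** *For every tour $\bar x$, the cone $R_n(\bar x)$ has an extended formulation of size $O(n^2)$, which can be constructed in polynomial time. For $n=2(m^2+5)/3$, with $m\ge7$ and $m\equiv1\pmod6$, every extended formulation of $R_n$ has size $2^{\Omega(\sqrt n)}$.*

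*Proof.* For the upper bound we may assume $n\ge12$. There are $O(n^2)$ tight non-negativity constraints and SECs, and at most $2n$ tight crowns of type (ii). For the crowns of type (i), we dualize the shortest path problem of Theorem 1, in the manner of Martin (1991). For each of the two matchings, introduce a variable $y_S$ for every interval, and impose

$$\begin{aligned}
y_S&\le f_x(S)&&\text{for each 1-interval }S,\\
y_{S'}&\le y_S+f_x(S')&&\text{for each arc }(S,S'),\\
\textstyle\sum_e\kappa_ex_e+y_S&\ge3N^2-6N-2&&\text{for each }(N-1)\text{-interval }S.
\end{aligned}$$

Summing along a path gives the corresponding crown, by (4). Conversely, if $x$ satisfies these crowns, the shortest path distances provide a feasible $y$.

For the lower bound, let $Q$ be the convex hull of the vectors $d^\pi=(|\pi(u)-\pi(v)|)_{u<v}$, over all arrangements of $B$. Write $m=2\ell+1$, name all but one of the elements of $B$ as $1^+,1^-,\dots,\ell^+,\ell^-$, and number the positions from $-\ell$ to $\ell$.

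Maximize the distance between $\ell^+$ and $\ell^-$, then that between $(\ell-1)^+$ and $(\ell-1)^-$, and so on. This gives a face $F$ of $Q$, whose arrangements put $i^+$ and $i^-$ at positions $\pm i$, in either order. For $i<j$, the distance between $i^+$ and $j^+$ is $j-i$ if their positions have the same sign, and $j+i$ otherwise. Thus the cut polytope of $K_\ell$ is an affine image of $F$.

Take a facet of the cut polytope, and pull its slack back to an affine function on $F$. By adding a large multiple of the slack of an inequality defining $F$, extend this to an affine function $g$ that is non-negative on $Q$.

The coordinates of $d^\pi$ have a constant sum. We can therefore write $g(d^\pi)=L_w(\pi)+t$ with $\sum_{u<v} w_{uv}=0$. The mean of $L_w(\pi)$ over all $\pi$ is zero, so $t\ge0$. After a positive scaling of $g$, condition (5) holds. By Lemmas 2, 4 and 5, the point $x^*(w,t)$ lies in $R_n$, and its slack in the crown associated with $\pi$ is $\frac2m\,g(d^\pi)$.

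Now choose one such point for each facet of the cut polytope, and one arrangement in $F$ for each cut. The resulting matrix of slacks for $R_n$ is the slack matrix of the cut polytope, up to a positive factor for each facet. The two facts above complete the proof, since $\ell=\Theta(\sqrt n)$. □

**Corollary 3.** *One can decide in polynomial time whether a given tour minimizes a given linear function over $R_n$. Minimizing a linear function over $R_n$ is $\mathcal{NP}$-hard under Turing reductions.*

*Proof.* A tour $\bar x$ is optimal over $R_n$ if and only if it is optimal over $R_n(\bar x)$. By Theorem 3, this can be tested with one linear program of polynomial size. On the other hand, an optimization oracle for $R_n$ yields a polynomial membership test (Grötschel et al. 1988), and this would solve the instances of Theorem 2. □

## 4 Conclusion

The advantage of primal separation found by Letchford and Lodi is not limited to polynomial factors, unless $\mathcal P=\mathcal{NP}$. For simple crowns, knowing a tour turns a linear arrangement problem into a shortest path problem. It follows that the equivalence of Eisenbrand et al. does not pass from a 0-1 polytope to individual classes of its facets. A relaxation that is hard to solve can still be used efficiently to certify a tour whenever that tour attains its bound.

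Two questions remain. Our primal algorithm needs a bound on the number of parts with more than one vertex, and we do not know the complexity of primal separation for unrestricted crowns. Also, Theorem 2 does not exclude a polynomial standard separation algorithm for some larger class that contains inequalities other than crowns.
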